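# Over-the-Air Clustered Federated Learning With Few Transmit Antennas: Convergence and Fundamental Limits

Claude

*Autonomous unpublished manuscript*

***Abstract*— Sami and Güler proved that $K$ cluster models of dimension $d$ can be trained concurrently over a MIMO channel, provided that every user has at least as many antennas as the server ($N_T\ge N_R\ge K$). We remove this requirement and determine the separate roles of the two antenna arrays. Our convergence theorem holds for all $N_T,N_R\ge1$. With sufficiently many users, the optimization error falls by a constant factor every $O(\sqrt\kappa\lceil Kd/N_R\rceil)$ rounds, where $\kappa$ is the condition number, even if each user has a single antenna. The earlier guarantee needs order $\kappa K^2d/N_R$ rounds. For mean-square smooth losses, the error remaining after $T$ rounds is $O(1+Kd/(TN_T))$ times the error of pooling each cluster's data. We prove that this factor is optimal up to a logarithm when the number of users exceeds a polynomial in the other parameters. The converse allows nonlinear codes, noiseless feedback, and advance knowledge of all channels, and it exceeds the cut-set bounds by a factor of up to $K$.**

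***Index Terms*— Over-the-air computation, clustered federated learning, MIMO, minimax lower bounds.**

## I. Introduction

Clustered federated learning (FL) trains one model for each group of users with a common data distribution. Over-the-air aggregation lets the wireless channel add the users' gradients. Combining the two is difficult because the server needs one sum per cluster, while the channel mixes all clusters together.

The AirCluster framework of Sami and Güler [1] solves this problem by zero-forcing. Each user inverts its channel matrix and steers a sketch of its gradient into a subspace reserved for its cluster. Their main result, [1, Theorem 2], gives linear convergence to an error floor. The inversion requires $N_T\ge N_R\ge K$. Hence the rate improves with the server's array only if every device has an equally large array, and single-antenna devices are excluded.

We show that receive antennas speed up the linear phase of training whatever the users' hardware. In a large network, however, they cannot make up for the statistical efficiency lost through a small number of transmit antennas. Our contributions are as follows.

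1) We give a scheme, AirMatch, and a convergence theorem for arbitrary $N_T$ and $N_R$ (Theorem 1). In the antenna regime of [1], it improves the order of both the rate and the residual error. It assumes nothing about the iterates after initialization.
2) For mean-square smooth losses, we remove the condition number from the factor by which the residual error exceeds that of pooled data (Theorem 2).
3) We prove a converse that matches this residual error up to a logarithm (Theorem 3). This is the main technical result. Its proof shows that, with many users, every decoder responds almost additively to the signals of individual users.

## II. Related Work

*Clustered FL:* Ghosh et al. [2] analyze loss-based cluster assignment from a warm start, and [1] builds on their analysis. References [3], [4], [5] remove the warm start under other assumptions, using individual updates delivered over noiseless links. We keep the warm start and study the channel.

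*Multi-antenna aggregation:* Zero-forcing for MIMO function computation is developed in [6], and receiver-side combining for a single model in [7]. Beamforming and combining for several models are studied in [8], [9]. Our precoder uses the fact that many terminals, each applying a local matched filter, add coherently at the intended antenna and incoherently elsewhere. This idea comes from relay networks [10], [11].

*Lower bounds:* Barnes, Han, and Özgür [12] bound Fisher information under per-user bit budgets. Limits for estimation and optimization over Gaussian channels appear in [13], [14], [15]. In our problem, cut-set arguments count either the server's antennas or the transmit antennas of each cluster separately. They give our bound (13) with $\min\{N_R,KN_T\}$ in place of $N_T$. To do better one must rule out interference alignment, which yields large gains for a fixed network as the block length or SNR grows [16], [17]. Limits of alignment are known for linear beamforming [18]. We know of no earlier converse for clustered aggregation that improves on the cut-set bounds for nonlinear interactive schemes.

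*Tools:* We use accelerated stochastic gradient descent [19], [20], streaming variance reduction [21], the Hájek projection [22], dissociated sets [23], and the van Trees inequality [24].

*Organization:* Section III states the problem, Section IV the scheme, and Section V the results. Section VI concludes. Proofs are in the appendices.

*Notation:* $[N]=\{1,\dots,N\}$, and logarithms are natural. $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. $O(\cdot)$ hides only absolute constants.

## III. Problem Formulation

There are $N$ users in $K\ge2$ unknown clusters $\mathcal C_1,\dots,\mathcal C_K$. Write $n_k=|\mathcal C_k|$ and $n=\min_kn_k$, and let $k(i)$ be the cluster of user $i$. Each user in $\mathcal C_k$ holds $D$ samples from $\mathcal P_k$, and all samples are independent. For $w\in\mathbb R^d$, define

$$F_k(w)=\mathbb E_{\xi\sim\mathcal P_k}f(w,\xi),\qquad w_k^*=\arg\min F_k,\qquad F_k^*=F_k(w_k^*).\tag{1}$$

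Training lasts $T$ rounds. As in [1], $D=2TD'$ for a positive integer $D'$. The initial models $w_k(0)$ satisfy $F_k(w_k(0))-F_k^*\le\epsilon_0$.

Let $\lambda$, $L$, and $v^2$ be the strong convexity, smoothness, and gradient variance parameters, defined in Section V. Put

$$\kappa=\frac L\lambda,\qquad \epsilon_\star=\frac{v^2}{\lambda nD}.\tag{2}$$

The quantity $\epsilon_\star$ is the order of the minimax error when the $nD$ samples of a cluster are pooled.

*Main Problem:* We ask the following question.

- For arbitrary numbers of transmit and receive antennas, how accurately can the $K$ models be learned in $T$ rounds?

## IV. AirMatch: Clustered FL With Matched Filters

*Network Model:* We use the channel of [1]. In round $t$, the access point (AP) receives

$$y(t)=\sum_{i\in[N]}H_i(t)x_i(t)+\nu(t).\tag{3}$$

The matrices $H_i(t)\in\mathbb C^{N_R\times N_T}$ have i.i.d. $\mathcal{CN}(0,\sigma^2)$ entries, independently over users and rounds. The noise is $\nu(t)\sim\mathcal{CN}(0,\sigma_n^2I)$, and the downlink is noiseless. The power constraint is $\mathbb E\|x_i(t)\|^2\le P$, and $\mathsf{snr}=P\sigma^2/\sigma_n^2$. Each user knows its own current channel.

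*Cluster Assignment:* Each user divides half of its data into $T$ segments of size $D'$. Each segment votes for the initial model with the smallest empirical loss, and the user keeps the most frequent label throughout training. As in [1], the AP is told how many users chose each label. We describe the rest of the scheme for correct labels.

*Precoder Design:* One gradient per user is sent in a *frame* of $\tau\ge Kd/N_R$ rounds. Take $Kd$ columns of the unitary DFT matrix of order $\tau N_R$, and multiply each row and each column by an independent, public, uniform phase. Write the result as $[Q_1\cdots Q_K]$, where $Q_k$ has $d$ columns. Let $Q_k(t)$ be the $t$-th block of $N_R$ rows of $Q_k$.

Given a scale $G>0$, user $i\in\mathcal C_k$ sends its vector $g_i\in\mathbb R^d$ as

$$x_i(t)=c_k\frac{H_i(t)^H}{\|H_i(t)\|_F}Q_k(t)g_i,\qquad c_k^2=\frac{\tau N_RPn}{n_kG}.\tag{4}$$

*Decoder Design:* The AP stacks the signals of the frame into $y$ and computes

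$$\widehat g_k=\frac{\operatorname{Re}(Q_k^Hy)}{\gamma c_kn_k},\qquad \gamma=\frac{\mathbb E\|H_i(t)\|_F}{N_R}.\tag{5}$$

It needs no channel realizations.

*Model Update:* Let $a=\kappa^{-1/2}$. For each cluster, the AP starts from $w=z=w_k(0)$. In each frame it broadcasts a point $u$, decodes an estimate $\widehat g$ of $\nabla F_k(u)$, and updates:

$$u=\frac{w+az}{1+a},\qquad w^+=u-\frac{\widehat g}L,\qquad z^+=(1-a)z+au-\frac a\lambda\widehat g.\tag{6}$$

*Schedule:* Define

$$\omega=\frac d{N_T}\Big(K+\frac2{n\,\mathsf{snr}}\Big),\qquad \tau_*=\Big\lceil\max\Big\{\frac{Kd}{N_R},\frac{36\sqrt\kappa\,\omega}n\Big\}\Big\rceil,\qquad S=\Big\lfloor\frac T{2\tau_*}\Big\rfloor.\tag{7}$$

Frame $s\in\{0,\dots,S-1\}$ has length $\tau_s$ and batch size $D_s$, where

$$p_s=\tfrac a8\big(1-\tfrac a8\big)^{S-1-s},\qquad \tau_s=\tau_*+\lfloor p_sT/2\rfloor,\qquad D_s=\lceil p_sD/4\rceil.\tag{8}$$

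Since $\sum_sp_s\le1$ and $S\le T/2\le D/4$, the frames use at most $T$ rounds and $D/2$ samples per user. The scales are fixed in advance by $U_0=2\epsilon_0$ and

$$G_s=18LU_s+\frac{v^2}{D_s},\qquad U_{s+1}=\Big(1-\frac a2\Big)U_s+\frac{v^2}{LnD_s}\Big(1+\frac\omega{\tau_s}\Big).\tag{9}$$

**Algorithm 1** AirMatch

1. Each user selects its label by voting.
2. For $s=0,\dots,S-1$:
   - The AP broadcasts the point $u$ of each cluster.
   - Each user averages $D_s$ fresh sample gradients at its cluster's point and transmits by (4), with $\tau=\tau_s$ and $G=G_s$.
   - The AP decodes by (5) and updates by (6).
3. The AP outputs the final $w$ of cluster $k$ as $\widehat w_k$.

## V. Performance Analysis

The first four assumptions are those of [1], except that Assumptions 2 and 4 are imposed only at initialization. Let $\Delta=\min_{j\ne k}\|w_j^*-w_k^*\|$.

*Assumption 1:* Each $F_k$ is $\lambda$-strongly convex and $L$-smooth.

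*Assumption 2:* $\operatorname{Var}_{\xi\sim\mathcal P_k}f(w_j(0),\xi)\le\mu^2$ for all $j,k$.

*Assumption 3:* For all $w$ and $\xi\sim\mathcal P_k$, $\nabla f(w,\xi)$ has mean $\nabla F_k(w)$, and $\mathbb E\|\nabla f(w,\xi)-\nabla F_k(w)\|^2\le v^2$.

*Assumption 4:* For some $\alpha\in(0,\frac12)$, we have $\|w_k(0)-w_k^*\|\le(\frac12-\alpha)\Delta/\sqrt\kappa$ for all $k$, and $D'\ge16K\mu^2/(\alpha^2\lambda^2\Delta^4)$.

***Theorem 1 (Convergence):*** *Let $N_T,N_R\ge1$, and let Assumptions 1–4 hold. The event $\mathcal E$ that all labels are correct has probability at least $1-Ne^{-T/8}$. Conditionally on $\mathcal E$, AirMatch meets the power constraint, and for every $k$,*

$$\mathbb E[F_k(\widehat w_k)-F_k^*]\le2\epsilon_0\Big(1-\frac1{2\sqrt\kappa}\Big)^{\lfloor T/(2\tau_*)\rfloor}+128\,\epsilon_\star\Big(1+\frac{16\sqrt\kappa\,\omega}T\Big).\tag{10}$$

*Proof:* See Appendix A. □

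*Remark 1 (Single-antenna users):* If $\mathsf{snr}\ge1/(Kn)$ and $nN_T\ge108\sqrt\kappa N_R$, then $\omega\le3Kd/N_T$ and $\tau_*=\lceil Kd/N_R\rceil$. The linear rate then does not depend on $N_T$.

*Remark 2 (Comparison):* For sketch size $b\le d$ and $N_T\ge N_R=Kb$, the bound in [1, Theorem 2] is $(1-1/T_{\rm ZF})^T\epsilon_0+\Phi$, where

$$T_{\rm ZF}\ge\max\Big\{\frac{12\kappa K(K+2)d}{N_R},\frac{2\kappa bd}{N_T\,\mathsf{snr}}\Big\},\qquad \Phi\ge8(K+1)T\epsilon_\star+\frac{144L^2}{\lambda n^2}.\tag{11}$$

Here we used that the constant $H_{max}$ of [1] is at least $b/(\sigma^2N_T)$, by Jensen's inequality. In the same regime, the time constant of (10) is

$$O\Big(\frac{\sqrt\kappa Kd}{N_R}+\frac{\kappa Kd}{nN_T}+\frac{\kappa d}{n^2N_T\,\mathsf{snr}}\Big).$$

The two terms of $T_{\rm ZF}$ thus improve by factors of order at least $K\min\{\sqrt\kappa,n\}$ and $bn^2$. For $T\ge T_{\rm ZF}$, our residual error is $O(\epsilon_\star)$. Our failure probability is small when $T\gg\log N$, whereas that of [1] is small when $n\gg\log(TK)$.

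*Remark 3 (Power control):* In [1], users report scalars to the AP, so that the power constraint holds for each realization of the gradients and channels. With such reports, AirMatch can take $G=\max_i(n/n_{k(i)})\|g_i\|^2$. It then meets the same stronger constraint and needs no knowledge of $v$ or $\epsilon_0$. Bound (10) remains valid with $\omega=\frac{Kd}{N_T}(1+2/\mathsf{snr})$, as shown in Appendix A.

The next assumption removes $\sqrt\kappa$ from the residual error.

*Assumption 5:* $\mathbb E_{\xi\sim\mathcal P_k}\|\nabla f(w,\xi)-\nabla f(w',\xi)\|^2\le L^2\|w-w'\|^2$ for all $k,w,w'$.

***Theorem 2 (Refinement):*** *Let Assumptions 1–5 hold. Suppose that $n\ge8\kappa^2(1+\omega/\tau_*)$ and $T\ge8\tau_*\sqrt\kappa\log(2\kappa+\epsilon_0/\epsilon_\star)$. There is an extension of AirMatch that uses $3T$ rounds and $3D$ samples per user and, conditionally on $\mathcal E$, meets the power constraint and satisfies*

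$$\mathbb E[F_k(\widehat w_k)-F_k^*]=O\big(\epsilon_\star(1+\omega/T)\big)\quad\text{for every }k.\tag{12}$$

*Proof:* See Appendix B. □

For the converse, a *scheme* is any method of using (3) for $T$ rounds under the power constraint. Every party may know the true labels and all past and future channels. Each $x_i(t)$ may be any randomized function of this information, the data of user $i$, and $y(1),\dots,y(t-1)$.

***Theorem 3 (Converse):*** *There are absolute constants $c,C_0>0$ with the following property. Let every cluster have $n$ users, put*

$$\Lambda=\log\big(N(2+\mathsf{snr})\big),\qquad B=C_0\big(Kd+T(N_T+N_R)\Lambda\big),$$

*and suppose that $n\ge B^{20}$. For every scheme and every $\epsilon_0>0$, some instance satisfying Assumptions 1–5, with initial gaps at most $\epsilon_0$, has*

$$\frac1K\sum_k\mathbb E[F_k(\widehat w_k)-F_k^*]\ge c\min\Big\{\epsilon_0,\ \epsilon_\star\Big(1+\frac{Kd}{TN_T\Lambda}\Big)\Big\}.\tag{13}$$

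*If $T\le cKd/(N_R\Lambda)$, the right side can be replaced by $c\epsilon_0$.*

*Proof:* See Appendix C. □

***Corollary 1:*** *In the setting of Theorem 3, let $\mathsf{snr}\ge1/N$, $n\ge108\kappa^2N_R$, and $\epsilon_0\ge\epsilon_\star(1+Kd/(TN_T))$. Let $T$ be a multiple of $3$ with $T\ge24\lceil Kd/N_R\rceil\sqrt\kappa\log(2\kappa+\epsilon_0/\epsilon_\star)$. The minimax average gap $\mathcal R$ under Assumptions 1–5 satisfies*

$$c\,\epsilon_\star\Big(1+\frac{Kd}{TN_T\Lambda}\Big)\le\mathcal R\le O(1)\cdot\epsilon_\star\Big(1+\frac{Kd}{TN_T}\Big).$$

*Proof:* The lower bound is (13). For the upper bound, use the known labels and apply Theorem 2 with $T/3$ and $D/3$. Its hypotheses hold by Remark 1, which also gives $\omega/\tau_*\le3N_R$. □

*Remark 4:* The many-user hypothesis prevents the AP from separating individual users, which it can do when $N_R\ge NN_T$. The exponent $20$ is not optimized, so Theorem 3 should be read as a large-network result.

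## VI. Conclusion and Future Directions

Over-the-air clustered FL does not require users to match the server's antenna array. In a large network, the duration of the linear phase is governed by $Kd/N_R$. The remaining error exceeds that of pooled data by the factor $1+Kd/(TN_T)$, and coding, feedback, and further receive antennas can reduce this factor by at most a logarithm.

We leave open the logarithmic gap, the smallest network size for which (13) holds, and whether Assumption 5 is needed for (12).

## Appendix A
## Proof of Theorem 1

The first lemma adds a majority vote to the loss comparison of [2].

***Lemma 1:*** $\mathbb P(\mathcal E)\ge1-Ne^{-T/8}$.

*Proof:* For $j\ne k$, Assumption 4 gives $\|w_j(0)-w_k^*\|\ge(\frac12+\alpha)\Delta$. Hence

$$F_k(w_j(0))-F_k(w_k(0))\ge\tfrac\lambda2\Delta^2\big[(\tfrac12+\alpha)^2-(\tfrac12-\alpha)^2\big]=\alpha\lambda\Delta^2.$$

A vote is wrong only if one of its $K$ empirical losses deviates by at least half of this gap. By Chebyshev's inequality, this has probability at most $4K\mu^2/(D'\alpha^2\lambda^2\Delta^4)\le1/4$. By Hoeffding's inequality, at least half of a user's votes are wrong with probability at most $e^{-T/8}$. Take a union bound over users. □

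The event $\mathcal E$ is independent of the remaining samples and of the channel. We condition on it from now on.

***Lemma 2:*** *Fix the vectors $g_i$ and the scale $G$, and let $\bar g_k=n_k^{-1}\sum_{i\in\mathcal C_k}g_i$. For every channel realization, $\mathbb E_Q\|x_i(t)\|^2=Pn\|g_i\|^2/(n_{k(i)}G)$. Moreover, $\mathbb E\widehat g_k=\bar g_k$, and*

$$\mathbb E\|\widehat g_k-\bar g_k\|^2\le\frac d{\tau N_Tn_k}\Big(\sum_{i\in[N]}\frac{\|g_i\|^2}{n_{k(i)}}+\frac{2G}{n\,\mathsf{snr}}\Big).\tag{14}$$

*Proof:* Because of the random phases, $Q_kg$ has second-moment matrix $\|g\|^2I/(\tau N_R)$. This gives the power identity.

Let $H$ be one channel matrix, and put $\Xi=HH^H/\|H\|_F$ and $e=N_TN_R$. Unitary invariance gives $\mathbb E\Xi=\gamma I$. The Gaussian fourth-moment formula gives

$$\mathbb E[HH^Hxx^HHH^H]=\sigma^4(N_T^2xx^H+N_T\|x\|^2I).$$

The norm $\|H\|_F$ is independent of $H/\|H\|_F$, and its second and fourth moments are $\sigma^2e$ and $\sigma^4e(e+1)$. Therefore

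$$\mathbb E[\Xi xx^H\Xi]=\frac{\sigma^2}{e+1}(N_T^2xx^H+N_T\|x\|^2I).$$

Hölder's inequality gives $(\mathbb E\|H\|_F)^2\ge\sigma^2e^2/(e+1)$, so $\gamma^2\ge\sigma^2N_T^2/(e+1)\ge\sigma^2N_T/(2N_R)$. It follows that

$$\operatorname{Cov}(\Xi x)\preceq\gamma^2\|x\|^2I/N_T.$$

Now condition on the phases. Since $[Q_1\cdots Q_K]$ has orthonormal columns, $\widehat g_k$ has mean $\bar g_k$. Its fluctuations are independent over users and rounds, and $\|Q_k(t)\|_F^2=d/\tau$. User $i\in\mathcal C_j$ thus contributes variance at most

$$\frac{c_j^2}{c_k^2n_k^2N_T}\cdot\frac d\tau\sum_t\|Q_j(t)g_i\|^2=\frac{d\|g_i\|^2}{\tau N_Tn_kn_j}.$$

The noise contributes at most $d\sigma_n^2/(\gamma c_kn_k)^2\le2dG/(\tau N_Tn_kn\,\mathsf{snr})$. □

In particular, if the $g_i$ are random with $\mathbb E\|g_i\|^2\le G$, then the power constraint holds and

$$\mathbb E\|\widehat g_k-\bar g_k\|^2\le\omega G/(n\tau).\tag{15}$$

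The next lemma is the standard estimate for accelerated descent.

***Lemma 3:*** *Let $F$ be $\lambda$-strongly convex and $L$-smooth, and put $V=F(w)-F^*+\frac\lambda2\|z-w^*\|^2$. Suppose that $\widehat g$ in (6) has mean $g=\nabla F(u)$ and that $\mathbb E\|\widehat g-g\|^2=\varsigma^2$. Then*

$$\mathbb EV^+\le(1-a)V+\varsigma^2/L,\qquad\|u-w^*\|^2\le2V/\lambda,\qquad\|g\|^2\le18LV.$$

*Proof:* Smoothness gives $\mathbb EF(w^+)\le F(u)+(\varsigma^2-\|g\|^2)/(2L)$. With $\bar z=(1-a)z+au$,

$$\tfrac\lambda2\mathbb E\|z^+-w^*\|^2=\tfrac\lambda2\|\bar z-w^*\|^2-a\langle g,\bar z-w^*\rangle+\frac{\|g\|^2+\varsigma^2}{2L}.$$

Since $a(z-u)=u-w$,

$$\begin{aligned}-a\langle g,\bar z-w^*\rangle&=a\langle g,w^*-u\rangle+(1-a)\langle g,w-u\rangle\\&\le aF^*+(1-a)F(w)-F(u)-\tfrac{a\lambda}2\|u-w^*\|^2.\end{aligned}$$

Add these relations and use $\|\bar z-w^*\|^2\le(1-a)\|z-w^*\|^2+a\|u-w^*\|^2$. This proves the first claim.

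Both $w$ and $z$, and hence $u$, lie within $\sqrt{2V/\lambda}$ of $w^*$. Finally, $\|g\|\le\|\nabla F(w)\|+La\|z-w\|\le3\sqrt{2LV}$. □

We now show by induction that $\mathbb EV_s\le U_s$ for all clusters at once. This holds at $s=0$ by strong convexity. If it holds at $s$, then Lemma 3 gives $\mathbb E\|g_i\|^2\le G_s$ for every user. By (15), the gradient estimate has mean squared error at most $v^2/(nD_s)+\omega G_s/(n\tau_s)$. Since $18\omega/(n\tau_s)\le a/2$, Lemma 3 and (9) give $\mathbb EV_{s+1}\le U_{s+1}$.

To bound $U_S$, use $D_s\ge p_sD/4$, $\tau_s\ge p_sT/2$, and $(1-\frac a2)/(1-\frac a8)^2\le1-\frac a4$:

$$U_S\le2\epsilon_0\big(1-\tfrac a2\big)^S+\frac{v^2}{LnD}\Big(\frac{32}a+\frac{512\,\omega}{a^2T}\Big)\sum_{j\ge0}\big(1-\tfrac a4\big)^j.$$

The sum equals $4/a$, and $La^2=\lambda$. This proves (10).

For Remark 3, the random scale satisfies $\mathbb EG\le\sum_i(n/n_{k(i)})\mathbb E\|g_i\|^2\le KnG_s$. Substituting in (14) gives (15) with $G_s$ and the modified $\omega$. The rest of the proof is unchanged. □

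## Appendix B
## Proof of Theorem 2

Put $\bar\epsilon=\epsilon_\star(1+\omega/T)$. All clusters run three phases concurrently, and we omit the index $k$. The hypothesis on $T$ gives $S\ge2\sqrt\kappa\log(2\kappa+\epsilon_0/\epsilon_\star)$.

*Phase 1.* Run AirMatch. By (10), its output $\widetilde w$ has expected gap at most a known number $\epsilon_1=O(\sqrt\kappa\,\bar\epsilon)$.

*Phase 2.* Estimate $\nabla F(\widetilde w)$ in one frame of $T$ rounds, with $D$ fresh samples per user and $G=2L\epsilon_1+v^2/D$. Write the estimate as $\nabla F(\widetilde w)+\delta$. By (15) and the hypothesis on $n$,

$$\mathbb E\|\delta\|^2\le\lambda\bar\epsilon+\frac{2L\omega\epsilon_1}{nT}=O(\lambda\bar\epsilon).$$

*Phase 3.* Starting from $w=z=\widetilde w$, apply (6) to $\widetilde F=F+\langle\delta,\cdot\rangle$ for $S$ frames of length $\tau_*$. In each frame, every user sends $\nabla f(u,\xi)-\nabla f(\widetilde w,\xi)$ for one fresh sample. The AP adds the Phase 2 estimate to the decoded vector, which gives an unbiased estimate of $\nabla\widetilde F(u)$.

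Let $V_s$ be the potential of Lemma 3 for $\widetilde F$. Strong convexity gives

$$\widetilde F(\widetilde w)-\min\widetilde F\le2(F(\widetilde w)-F^*)+\|\delta\|^2/\lambda.$$

Hence $\mathbb EV_0\le U$ for a known $U=O(\sqrt\kappa\,\bar\epsilon)$. If $\mathbb EV_s\le U$, then $\mathbb E\|u-\widetilde w\|^2\le8U/\lambda$, so Assumption 5 permits the scale $G=8L\kappa U$. Lemma 3 and (15) give

$$\mathbb EV_{s+1}\le(1-a)\mathbb EV_s+\frac{8\kappa U(1+\omega/\tau_*)}n\le(1-a)\mathbb EV_s+a^2U.$$

Thus $\mathbb EV_s\le U$ throughout, and $\mathbb EV_S\le(1-a)^SU+aU\le2aU=O(\bar\epsilon)$. The output satisfies

$$F(\widehat w)-F^*\le V_S-\langle\delta,\widehat w-w^*\rangle\le V_S+\|\delta\|^2/\lambda+\tfrac12(F(\widehat w)-F^*).$$

Rearranging and taking expectations proves (12). □

## Appendix C
## Proof of Theorem 3

The proof shows that a decoder responds almost additively to individual signals, and that this response has a short description. The response therefore cannot be tailored to the channels of most users. A single device could then transmit the sum of $K$ signals and act as one user of every cluster at once. That device has only $N_T$ antennas, which limits the total information about the $K$ models. Lemma 4 makes this precise without feedback, and Lemma 5 adds feedback.

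We work over the reals, with $r=2TN_T$ input and $m=2TN_R$ output dimensions. We have $Kd\le B$, $m\Lambda\le B$, and $B\le N$. Constants in $O(\cdot)$ do not depend on $C_0$. Since $B\ge C_0$, we may take any quantity that is $O(B^{-1/2})$ to be at most $1$.

Let $E_k$ embed $\mathbb R^d$ as the $k$-th block of $\mathbb R^{Kd}$. For $p,\zeta\in\mathbb R^{Kd}$, define

$$q(p,\zeta)=2\langle p,\zeta\rangle-\|p\|^2=\|\zeta\|^2-\|p-\zeta\|^2.$$

If $\|p-p'\|\le1/B$, then

$$q(p,\zeta)\le\max\{q(p',\zeta),0\}+2\|\zeta\|/B+1/B^2.\tag{16}$$

This is trivial if $q(p,\zeta)\le0$. Otherwise $\|p-\zeta\|\le\|\zeta\|$, and it follows from the triangle inequality.

Next, let $\mathbf S\sim\mathcal N(0,\ell I_{Kd})$ and $\Psi=\sqrt{\ell Kd}$. By Jensen's inequality and the Gaussian Poincaré inequality, every conditional expectation $\bar{\mathbf S}$ of $\mathbf S$ satisfies

$$\mathbb E(\|\bar{\mathbf S}\|-\Psi)_+^2\le\operatorname{Var}\|\mathbf S\|\le\ell.\tag{17}$$

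### A. Schemes Without Feedback

***Lemma 4:*** *Consider $\ell$ users in each cluster, where $B^{16}\le\ell\le N$. Let $h_i\in\mathbb R^{m\times r}$ be i.i.d. with $\|h_i\|\le M$, where $M\ge2$ and $\log M=O(\Lambda)$. There is a function $J^*$ of the channels, with $\mathbb EJ^*=O(\ell r\Lambda)$, for which the following holds.*

*Fix the channels and any measurable encoders $x_i:\mathbb R^d\to\mathbb R^r$ with $\|x_i\|\le1$. For independent standard Gaussian vectors $Z_i$ and $W$, put*

$$Y=\sum_ih_ix_i(Z_i)+W,\qquad \mathbf S=\sum_iE_{k(i)}Z_i.$$

*Then $J:=\mathbb E\|\mathbb E[\mathbf S\mid Y]\|^2\le J^*$.*

*Proof:* Put $u_i=h_ix_i(Z_i)$ and $\eta=\ell^{-1/2}B^{-6}$, so that $\Psi\eta\le B^{-11/2}$. The channels are fixed in Steps 1–4.

*Step 1: Reduction to single users.* Let $\psi(Y)$ be the projection of $\mathbb E[\mathbf S\mid Y]$ onto the ball of radius $\Psi$. By (17),

$$J=\mathbb Eq(\psi(Y),\mathbf S)+\mathbb E\|\psi(Y)-\mathbb E[\mathbf S\mid Y]\|^2\le\mathbb Eq(\psi(Y),\mathbf S)+\ell.$$

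Let $\psi_i(Z_i)=\mathbb E[\psi(Y)\mid Z_i]$. Orthogonality of these projections after centering gives $\mathbb E\|\psi(Y)\|^2\ge\sum_i\mathbb E\|\psi_i-\mathbb E\psi_i\|^2$.

Take an independent copy $Z_i'$ of $Z_i$, with signal $u_i'$, and put

$$p_i=\frac{\psi_i(Z_i)-\psi_i(Z_i')}{\sqrt2},\qquad\zeta_i=E_{k(i)}\frac{Z_i-Z_i'}{\sqrt2},\qquad\delta_i=u_i-u_i'.$$

Then $\mathbb E\|p_i\|^2=\mathbb E\|\psi_i-\mathbb E\psi_i\|^2$ and $\sum_i\mathbb E\langle p_i,\zeta_i\rangle=\mathbb E\langle\psi(Y),\mathbf S\rangle$. Hence

$$J\le\ell+\sum_i\mathbb Eq(p_i,\zeta_i).\tag{18}$$

*Step 2: The response is almost additive.* Split the users into two sets, and split $W$ into two independent $\mathcal N(0,I/2)$ parts. This writes $Y=Y^1+Y^2$ with independent summands. A subscript $-i$ means that user $i$ is omitted if present. Put $I_{il}=I(u_i;Y^l_{-i}+u_i)$.

Choose the split uniformly at random. The value $I_{il}$ does not depend on the side to which $i$ belongs. So the mean of $\sum_iI_{il}$ is twice the mean of $\sum_{i\text{ on side }l}I(u_i;Y^l)$. Since the users are independent, the latter sum is at most the mutual information between all their signals and $Y^l$. That is at most $\frac m2\log(1+2(K\ell M)^2)=O(B)$. Fix a split with $\sum_{i,l}I_{il}=O(B)$.

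For $\delta\in\mathbb R^m$, define

$$|\delta|=\max_{l=1,2}\|\operatorname{law}(Y^l+\delta)-\operatorname{law}(Y^l)\|_1,$$

and define $|\delta|_i$ in the same way from $Y^l_{-i}$. These functions are even and subadditive. Data processing and Pinsker's inequality give $|\delta|\le|\delta|_i\le2\|\delta\|$. Pinsker's inequality and the triangle inequality also give

$$\sum_i\mathbb E|\delta_i|_i^2\le8\sum_{i,l}I_{il}=O(B).\tag{19}$$

Define the *response* $\phi(\delta)=2^{-1/2}\,\mathbb E[\psi(Y+\delta)-\psi(Y)]$. It satisfies

$$\|\phi(\delta)-\phi(\delta')\|\le2\Psi\|\delta-\delta'\|,\qquad\|\phi(\delta+\delta')-\phi(\delta)-\phi(\delta')\|\le\Psi|\delta||\delta'|.\tag{20}$$

The first bound follows from $\|\psi\|\le\Psi$. For the second, the expression inside the norm is the integral of $\psi/\sqrt2$ against

$$\big(\operatorname{law}(Y^1+\delta)-\operatorname{law}(Y^1)\big)*\big(\operatorname{law}(Y^2+\delta')-\operatorname{law}(Y^2)\big),$$

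and this signed measure has $L^1$ norm at most $|\delta||\delta'|$.

Let $u_i''$ be a further independent copy of $u_i$. Given $Z_i$ and $Z_i'$,

$$\begin{aligned}\sqrt2\,p_i&=\mathbb E[\psi(Y_{-i}+u_i'+\delta_i)-\psi(Y_{-i}+u_i')],\\ \sqrt2\,\phi(\delta_i)&=\mathbb E[\psi(Y_{-i}+u_i''+\delta_i)-\psi(Y_{-i}+u_i'')].\end{aligned}$$

The same convolution bound, applied to $Y_{-i}$, gives $\|p_i-\phi(\delta_i)\|\le\Psi|\delta_i|_i\beta_i$, where $\beta_i=\mathbb E[\,|u_i''-u_i'|_i\mid Z_i']$.

Call $i$ *good* if $|\delta_i|_i^2\le\eta$ and $\beta_i^2\le\eta$, and *bad* otherwise. Since $\mathbb E\beta_i^2\le\mathbb E|\delta_i|_i^2$, Markov's inequality and (19) give

$$\sum_i\mathbb P(i\text{ bad})=O(B^7\sqrt\ell),\qquad\|p_i-\phi(\delta_i)\|\le\Psi\eta\ \text{ for good }i.\tag{21}$$

*Step 3: The response has a short description.* Let $\mathcal B=\{\delta:\|\delta\|\le2M,\ |\delta|^2\le\eta\}$. This set contains $\delta_i$ whenever $i$ is good.

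Choose a longest sequence $g_1,\dots,g_R\in\mathcal B$ such that every nontrivial combination with coefficients in $\{0,\pm1\}$ has norm greater than $\eta$. Its subset sums are $\eta$-separated, so a volume comparison gives $2^R\le(1+4MR/\eta)^m$. Thus $R\le R_0$ for a fixed integer $R_0=O(m\Lambda)=O(B)$.

Pad the sequence with zeros to length $R_0$. Let $\mathbf G_0$ and $\mathbf A_0$ have columns $g_j$ and $\phi(g_j)$, respectively. By maximality, each element of $\mathcal B$ is within $\eta$ of $\mathbf G_0\mathbf a$ for some $\mathbf a\in\{0,\pm1\}^{R_0}$. Adding or subtracting one generator at a time in (20) gives

$$\|\phi(\mathbf G_0\mathbf a)-\mathbf A_0\mathbf a\|\le\Psi\eta\|\mathbf a\|_1^2\qquad\text{for all }\mathbf a\in\mathbb Z^{R_0}.\tag{22}$$

Round all entries of both matrices to multiples of $\eta B^{-3}$, obtaining $\mathbf G$ and $\mathbf A$. If $\|\mathbf a\|_\infty\le2K$, then $\|\mathbf a\|_1=O(B^2)$, so rounding changes each of $\mathbf G_0\mathbf a$ and $\mathbf A_0\mathbf a$ by at most $\eta$. If also $\mathbf a$ is an integer vector with $\|\mathbf G\mathbf a\|\le6K\eta$, then (20) and (22) give

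$$\|\mathbf A\mathbf a\|\le\eta+14K\Psi\eta+O(B^4)\Psi\eta=O(B^{-3/2}).$$

Therefore

$$\mathbf a\in\mathbb Z^{R_0},\quad\|\mathbf a\|_\infty\le2K,\quad\|\mathbf G\mathbf a\|\le6K\eta\quad\Longrightarrow\quad\|\mathbf A\mathbf a\|\le1/B.\tag{23}$$

Let $\mathcal T$ be the set of all pairs $(\mathbf G,\mathbf A)$ of these dimensions that satisfy (23) and whose entries are multiples of $\eta B^{-3}$ of magnitude at most $2M+2\Psi+1$. Our pair belongs to $\mathcal T$. The set $\mathcal T$ depends on neither the channels nor the encoders, and

$$\log|\mathcal T|=O\big(R_0(m+Kd)\Lambda\big)=O(B^3).$$

*Step 4: Removing the encoders.* For a pair in $\mathcal T$, a channel $h$, and $Z\sim\mathcal N(0,I_d)$, define

$$\mathcal A(h)=\{\mathbf a\in\{0,\pm1\}^{R_0}:\|\mathbf G\mathbf a-hx\|\le2\eta\text{ for some }\|x\|\le2\},$$

$$f_k(h)=\mathbb E\max_{\mathbf a\in\mathcal A(h)}q(\mathbf A\mathbf a,E_kZ).$$

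The set $\mathcal A(h)$ is symmetric and contains $0$. In particular, $0\le f_k\le d$.

Take the pair from Step 3. If $i$ is good, the vector $\mathbf a$ that approximates $\delta_i$ belongs to $\mathcal A(h_i)$. By (20)–(22),

$$\|p_i-\mathbf A\mathbf a\|\le(3+R_0^2)\Psi\eta+\eta\le1/B,$$

so (16) applies. Its error terms have total mean at most $K\ell(2\sqrt d/B+1/B^2)\le3\ell$.

If $i$ is bad, we use $q(p_i,\zeta_i)\le\|\zeta_i\|^2$. Since $x_+\le4e^{x/4}$ and $\mathbb Ee^{\|\zeta_i\|^2/4}=2^{d/2}$, we have $\mathbb E(\|\zeta_i\|^2-8B)_+\le1/B$. By (21), the bad users contribute at most $O(B^8\sqrt\ell)+K\ell/B=O(\ell)$.

Substituting in (18) gives, for an absolute constant $C$,

$$J\le J^*:=C\ell+\max_{(\mathbf G,\mathbf A)\in\mathcal T}\sum_if_{k(i)}(h_i).\tag{24}$$

*Step 5: One device acts for all clusters.* We claim that for every pair in $\mathcal T$ and every $h$ with $\|h\|\le M$,

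$$\sum_kf_k(h)=O(r\Lambda).\tag{25}$$

Take independent standard Gaussian vectors $Z^{(1)},\dots,Z^{(K)}$. Let $\mathbf a^{(k)}$ attain the maximum in $f_k(h)$ at $Z^{(k)}$. By symmetry, we may choose it to be an odd function of $Z^{(k)}$, so it has mean zero. Put $\mathbf a=\sum_k\mathbf a^{(k)}$ and $\zeta=\sum_kE_kZ^{(k)}$. All cross terms have mean zero, and hence

$$\sum_kf_k(h)=\mathbb Eq(\mathbf A\mathbf a,\zeta).$$

We have $\|\mathbf a\|_\infty\le K$, and $\mathbf G\mathbf a$ is within $2K\eta$ of the set $\{hx:\|x\|\le2K\}$. That set lies in a subspace of dimension at most $r$. It is therefore covered by at most $(1+4M/\eta)^r$ balls of radius $K\eta$.

Assign each possible value of $\mathbf a$ to a center within $3K\eta$ of $\mathbf G\mathbf a$. By (23), two values assigned to the same center have images under $\mathbf A$ within $1/B$ of each other. Thus $\mathbf A\mathbf a$ is always within $1/B$ of a fixed set $\mathcal V\ni0$ with $\log|\mathcal V|=O(r\Lambda)$.

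For each fixed $p$, we have $\mathbb Ee^{q(p,\zeta)/2}=1$. Jensen's inequality then gives $\mathbb E\max_{p\in\mathcal V}q(p,\zeta)\le2\log|\mathcal V|$. Together with (16), this proves (25).

*Step 6: Averaging over channels.* The channel law is the same in every cluster. For each fixed pair, (25) therefore gives $\mathbb E\sum_if_{k(i)}(h_i)=O(\ell r\Lambda)$. The $K\ell$ summands are independent and lie in $[0,d]$. By Hoeffding's lemma, maximizing over $\mathcal T$ adds at most

$$d\sqrt{K\ell\log|\mathcal T|}=O(B^{5/2}\sqrt\ell)=O(\ell)$$

to the mean. Hence $\mathbb EJ^*=O(\ell r\Lambda)$. □

### B. Schemes With Feedback

***Lemma 5:*** *The conclusion of Lemma 4 holds for $\ell=n\ge B^{20}$ when each $h_i$ is block diagonal over the $T$ rounds and the encoders may also depend on past outputs. Here each complete input sequence must have norm at most $1$, for every data value and every output sequence.*

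*Proof:* Let $\ell_0=\lceil B^{16}\rceil$ and $\Gamma=\lfloor n/\ell_0\rfloor\ge B^3$. Divide the users into $\Gamma$ groups, with group $g$ containing $\ell_g\in[\ell_0,2\ell_0]$ users of every cluster. Write the noise as $W_0+\sum_{g=1}^\Gamma W_g$, with independent $W_0\sim\mathcal N(0,I/2)$ and $W_g\sim\mathcal N(0,I/(2\Gamma))$.

Fix the channels. Let $x_i^y(Z_i)$ be the input sequence of user $i$ when the fed-back outputs are $y$. Put

$$\Omega_g=((Z_i)_{i\in g},W_g),\qquad Y_g^y=\sum_{i\in g}h_ix_i^y(Z_i)+W_g,\qquad \mathbf S_g=\sum_{i\in g}E_{k(i)}Z_i.$$

For fixed $y$, this is a system without feedback. Let $\psi_g^y$ be its posterior mean function for $\mathbf S_g$. Rescale the output by $\sqrt{2\Gamma}$ and apply Lemma 4. For all $y$,

$$\mathbb E\|\psi_g^y(Y_g^y)\|^2\le J_g^*,\tag{26}$$

where $J_g^*$ depends only on the channels and has mean $O(\ell_gr\Lambda)$.

In the actual system, reveal $W_0$ and every $Y_g:=Y_g^Y$. These determine $Y$. By causality, their likelihood given the data is a product of Gaussian densities, in which the factor for group $g$ involves only that group's data. So the groups' data are conditionally independent, and the posterior mean of $\mathbf S_g$ is $\psi_g^Y(Y_g)$.

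By this conditional independence, the posterior means for $g\ne g'$ have expected inner product $\mathbb E\langle\mathbf S_g,\mathbf S_{g'}\rangle=0$. Using (17), we obtain

$$J\le\sum_g\mathbb E\|\psi_g^Y(Y_g)\|^2\le2n+2\sum_g\mathbb E\min\{\|\psi_g^Y(Y_g^Y)\|^2,\ \ell_gKd\}.\tag{27}$$

The $g$-th minimum is a function of $(Y,\Omega_g)$ with values in $[0,2\ell_0B]$. Under the product of the marginals of $Y$ and $\Omega_g$, its mean is at most $J_g^*$, by (26). By Pinsker's inequality, its true mean is at most $J_g^*+2\ell_0B\sqrt{I(\Omega_g;Y)}$.

The $\Omega_g$ are independent, and $\mathbb E\|Y\|^2\le2(NM)^2+2m$. Writing $\mathsf h$ for differential entropy,

$$\sum_gI(\Omega_g;Y)\le I(\Omega_1,\dots,\Omega_\Gamma;Y)=\mathsf h(Y)-\mathsf h(W_0)=O(m\Lambda)=O(B).\tag{28}$$

By the Cauchy–Schwarz inequality, the total cost of changing measure is $O(\ell_0B^{3/2}\sqrt\Gamma)=O(n)$. Thus $J\le O(n)+2\sum_gJ_g^*$, and the right side has mean $O(nr\Lambda)$. □

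### C. The Minimax Bound

*The instances.* Let $f(w,\xi)=\frac\lambda2\|w-\xi\|^2$ and $\mathcal P_k=\mathcal N\big(w_k^*,\frac{v^2}{\lambda^2d}I\big)$, where

$$w_k^*=w_k(0)+\frac v{\lambda\sqrt{dD}}\,\theta_k,\qquad\theta\in[-\rho,\rho]^{Kd},\qquad\rho^2\le\rho_0^2:=\frac{2\lambda D\epsilon_0}{v^2}.$$

Assumptions 1, 3, and 5 hold, and the initial gaps are at most $\epsilon_0$. Place the initial models on a line with a large common spacing. Then $\Delta$ grows linearly in the spacing and $\mu$ at most linearly. So Assumptions 2 and 4 hold with $\alpha=1/4$ once the spacing is large enough.

In these coordinates,

$$F_k(\widehat w_k)-F_k^*=\frac{v^2}{2\lambda dD}\|\widehat\theta_k-\theta_k\|^2.\tag{29}$$

We may assume that $\widehat\theta$ lies in the cube. The rescaled sample mean of user $i$ is $\theta_{k(i)}+Z_i$, with $Z_i$ standard Gaussian. The deviations of the samples from their mean are independent of $\theta$ and $Z_i$. Reveal these deviations and all random seeds to everyone. Given this public information and the channels, the encoders are deterministic.

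*Truncation.* Silence a user as soon as its total energy would exceed $400NTP$. Replace its channels by zero if $\sum_t\|H_i(t)\|_F^2>400NTN_TN_R\sigma^2$. By Markov's inequality, these changes affect the run with probability at most $1/200$. They therefore increase $\mathbb E\|\widehat\theta-\theta\|^2$ by at most $Kd\rho^2/50$.

After rescaling inputs and outputs, the modified system has inputs in the unit ball, standard noise, and i.i.d. channels of norm at most $M$, with $\log M=O(\Lambda)$.

*Fisher information.* The score of the sample means is $\mathbf S=\sum_iE_{k(i)}Z_i$. The score of the AP's observations is the conditional expectation of $\mathbf S$ given those observations. Apply Lemma 5 at each $\theta$, and also use $\mathbb E\|\mathbf S\|^2=nKd$. The trace of the Fisher information is then at most

$$\bar J=n\min\{Kd,\ C'TN_T\Lambda\}$$

for an absolute constant $C'$.

The van Trees inequality [24], with the product prior proportional to $\prod_j\cos^2(\pi\theta_j/(2\rho))$ over the $Kd$ coordinates, states that

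$$\mathbb E\|\widehat\theta-\theta\|^2\ge\frac{(Kd)^2}{\bar J+\pi^2Kd/\rho^2}.$$

Choose $\rho^2=\min\{\rho_0^2,\pi^2Kd/\bar J\}$. The right side is then at least $Kd\rho^2/20$. The original scheme consequently has Bayes risk at least $3Kd\rho^2/100$. By (29), some $\theta$ satisfies (13).

*Few rounds.* For the last assertion, take $\rho=\rho_0$ and the uniform prior. The entropy bound used in (28) shows that the modified system conveys information $I=O(m\Lambda)$ about $\theta$. If $T\le cKd/(N_R\Lambda)$ and $c$ is small enough, then $I\le Kd/2$. The Gaussian maximum-entropy bound gives

$$\mathbb E\|\widehat\theta-\theta\|^2\ge Kd\,\frac{(2\rho)^2}{2\pi e}\,e^{-2I/(Kd)}\ge\frac{Kd\rho^2}{20}.$$

Undoing the truncation and using (29) gives an average gap of at least $3\epsilon_0/100$. □

## References

[1] H. U. Sami and B. Güler, "Over-the-air clustered federated learning," *IEEE Trans. Wireless Commun.*, 2024, doi:10.1109/TWC.2023.3345730.

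[2] A. Ghosh, J. Chung, D. Yin, and K. Ramchandran, "An efficient framework for clustered federated learning," *IEEE Trans. Inf. Theory*, 2022.

[3] H. Vardhan, A. Ghosh, and A. Mazumdar, "An improved algorithm for clustered federated learning," arXiv:2210.11538.

[4] A. Armacki, D. Bajović, D. Jakovetić, and S. Kar, "A one-shot framework for distributed clustered learning in heterogeneous environments," arXiv:2209.10866.

[5] M. Werner, L. He, M. Jordan, M. Jaggi, and S. P. Karimireddy, "Provably personalized and robust federated learning," arXiv:2306.08393.

[6] G. Zhu and K. Huang, "MIMO over-the-air computation for high-mobility multimodal sensing," *IEEE Internet Things J.*, 2019.

[7] M. M. Amiri, T. M. Duman, and D. Gündüz, "Collaborative machine learning at the wireless edge with blind transmitters," *Proc. IEEE GlobalSIP*, 2019.

[8] C. Zhong, H. Yang, and X. Yuan, "Over-the-air federated multi-task learning over MIMO multiple access channels," *IEEE Trans. Wireless Commun.*, 2023.

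[9] F. Bagci, B. Tegin, M. Kazemi, and T. M. Duman, "Cluster-aware over-the-air federated learning with energy-harvesting devices: From global training to model personalization," arXiv:2608.01426.

[10] A. F. Dana and B. Hassibi, "On the power efficiency of sensory and ad hoc wireless networks," *IEEE Trans. Inf. Theory*, 2006.

[11] H. Bölcskei, R. U. Nabar, Ö. Oyman, and A. J. Paulraj, "Capacity scaling laws in MIMO relay networks," *IEEE Trans. Wireless Commun.*, 2006.

[12] L. P. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," *J. Mach. Learn. Res.*, 2020.

[13] C.-Z. Lee, L. P. Barnes, and A. Özgür, "Over-the-air statistical estimation," arXiv:2103.04014.

[14] S. K. Jha, P. Mayekar, and H. Tyagi, "Fundamental limits of over-the-air optimization: Are analog schemes optimal?" arXiv:2109.05222.

[15] S. Jha, "Fundamental limits of distributed optimization over multiple access channel," arXiv:2310.03371.

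[16] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the $K$-user interference channel," *IEEE Trans. Inf. Theory*, 2008.

[17] U. Niesen and P. Whiting, "The degrees of freedom of compute-and-forward," *IEEE Trans. Inf. Theory*, 2012.

[18] G. Bresler, D. Cartwright, and D. Tse, "Feasibility of interference alignment for the MIMO interference channel," *IEEE Trans. Inf. Theory*, 2014.

[19] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[20] S. Ghadimi and G. Lan, "Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization I," *SIAM J. Optim.*, 2012.

[21] R. Frostig, R. Ge, S. M. Kakade, and A. Sidford, "Competing with the empirical risk minimizer in a single pass," *Proc. COLT*, 2015.

[22] J. Hájek, "Asymptotic normality of simple linear rank statistics under alternatives," *Ann. Math. Statist.*, 1968.

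[23] T. Tao and V. Vu, *Additive Combinatorics*. Cambridge Univ. Press, 2006.

[24] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.
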